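\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\sgn}{\mathrm{sgn}}
\allowdisplaybreaks
\begin{document}

\title{Finite Time Stability Under Intermittent Control Is Undecidable for a Scalar System With Two Proportional Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu showed that a sign term and a linear term give finite time stability (FnTSta) to systems with unbounded delays, and proposed extending the theory to intermittent control. We prove that this extension admits no exact and checkable criterion. Fix a scalar linear plant with positively weighted delays $t/3$ and $t/4$, and a sufficiently large linear gain. Then it is undecidable, indeed $\Pi_2^0$-hard, whether a rational periodic on-off schedule gives FnTSta. This holds even if the control is off for an arbitrarily small fraction of the time and the closed loop is globally asymptotically stable. Among the schedules that give FnTSta, no computable function of the initial value bounds all the settling times, even up to a schedule-dependent constant. The same dichotomy holds for Liu's adaptive gains and for the synchronization of two nodes. With one rest per period, the problem remains undecidable when affine delays are part of the input. With the single delay $t/3$ and a rest shorter than half the period, FnTSta under our gain condition is equivalent to a version of Mahler's $3/2$ problem.
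\end{abstract}

\section{Introduction}
A controller that achieves finite time stability (FnTSta) brings the state exactly to the equilibrium, at a moment called the settling time \cite{BB}. Delays make this difficult, because a delayed term can push the state away after it has reached zero \cite{Efimov}. Liu \cite{Liu} showed that a sign term and a linear term, neither of which uses a delayed state, suffice even for asynchronous and unbounded delays. Proportional delays are the leading example there; see also \cite{Xiong}. The proof uses the two-phases-method (2PM), which builds on \cite{ChenWang,WangChen}: Phase I makes the state small, and Phase II makes it zero. The paper also treats adaptive gains and network synchronization, and it ends by proposing intermittent control as the next application.

Under intermittent control the input is switched off on certain intervals, called rests. \cite{Jing} studied finite time synchronization with a constant delay. \cite{LiuMa}, the closest work to ours, carried 2PM and the adaptive rules over to delays that are shorter than every control interval. \cite{Panto} treated fractional systems with proportional delay and obtained asymptotic (Mittag-Leffler) stability. All of these give sufficient conditions. A proportional delay eventually exceeds every control interval of a periodic schedule, so the hypothesis of \cite{LiuMa} fails in the main example of \cite{Liu}.

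This leaves {\bf Problem 1: ``For proportional delays and a periodic schedule, is there a checkable criterion that tells exactly when the two-term controller achieves FnTSta?''}

A finite settling time is of use only if it can be estimated, which leads to {\bf Problem 2: ``When FnTSta holds, how large can the settling time be?''}

Stability is known to be undecidable for piecewise affine maps \cite{Blondel}, polynomial vector fields \cite{Korda} and switched linear systems \cite{Switched}. In those results the computation is carried by a state vector. Here the state is one real number that tends to zero, and the computation is carried by the \emph{times} at which it is nonzero. We use Conway's language Fractran \cite{Conway} and Minsky's technique of multiplying by transfers between two counters \cite{Minsky}. We also use the hardness theorem of Endrullis, Grabmayer and Hendriks \cite{EGH}, which strengthens one of Kurtz and Simon \cite{KS}. The main new step is to run an arbitrary program with two fixed delays, although both delays act at every instant.

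The contributions are as follows. They concern a positive delayed coefficient, and gains and rests that satisfy Assumption \ref{as} below.

{\bf (1): Problem 1 has a negative answer.} For one fixed scalar plant with delays $t/3$ and $t/4$, it is $\Pi_2^0$-hard to decide whether a rational periodic schedule gives FnTSta (Theorem \ref{main}). The rests may occupy an arbitrarily small fraction of the time.

{\bf (2): The settling time has no computable bound.} For every computable $\Phi$, some schedule makes this plant FnTSta with a settling time above $\Phi(R)$ for infinitely many initial values $R$ (Theorem \ref{time}). Under permanent control, a power of $R$ is an upper bound.

{\bf (3): Adaptation and simple schedules do not remove the obstacle.} The dichotomy persists under the adaptive rules of \cite{Liu} (Theorem \ref{adapt}) and for networks (Corollary \ref{net}). It also persists with one rest per period, if affine delays are part of the input (Theorem \ref{std}).

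{\bf (4): One delay already leads to Mahler's problem.} With one sufficiently short rest per period, all but countably many proportional delays give FnTSta. For the delay $t/3$ and a rest shorter than half the period, FnTSta is equivalent to a version of Mahler's $3/2$ problem \cite{Mahler} (Theorem \ref{one}).

Section \ref{theory} develops the results for the scalar model. Section \ref{network} applies them to networks, Section \ref{ex} gives two examples, and Section \ref{con} concludes. Two proofs are placed in the Appendixes.

\section{Limits of finite time stability with delay}\label{theory}
\subsection{A simple model}
Consider the scalar system
\begin{align}
\dot p(t)&=c_1p(t)+\frac{c_2}{m}\sum_{j=1}^m p(t-\pi_j(t))+\chi(t)u(t),\label{plant}\\
u(t)&=-c_3\,\sgn(p(t))-c_4p(t),\label{ctrl}
\end{align}
where $c_1\in\mathbb R$ and $c_2,c_3,c_4>0$. For $m=1$ and $\chi\equiv1$, this is the scalar model of \cite{Liu}. The delays are affine,
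\begin{align*}
\pi_j(t)=q_jt+\tau_j,\qquad 0<q_j<1,\quad \tau_j\ge0,
\end{align*}
and are called proportional if $\tau_j=0$. Put $h_0(t)=t$, $h_j(t)=t-\pi_j(t)$ and $\Lambda_j=h_j^{-1}$. Thus the value of $p$ at time $s$ acts again at time $\Lambda_j(s)$.

A \emph{schedule} consists of finitely many disjoint nondegenerate compact intervals in $(0,\Theta]$, together with their translates by $\Theta,2\Theta,\ldots$. These intervals are the \emph{rests}. We set $\chi=0$ on the rests and $\chi=1$ elsewhere. The schedule is \emph{rational} if $\Theta$ and all endpoints are rational.

A solution starts at a time $t_0\ge0$ from a bounded continuous history on $(-\infty,t_0]$. It is locally absolutely continuous on $[t_0,\infty)$, and $\sgn(0)$ may take any value in $[-1,1]$. For constant gains, solutions exist by the usual regularization of $\sgn$, and they are unique because $\sgn$ is monotone.

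\begin{mydef}
The system is FnTSta if the origin is Lyapunov stable and every solution vanishes identically from some time on.
\end{mydef}

\begin{asu}\label{as}
Let $L=|c_1|+c_2$. The rests occupy measure at most $\varepsilon\in(0,1)$ in every interval of length one, and
\begin{align}\label{kappa}
\kappa:=e^{-c_4(1-\varepsilon)}+L(\varepsilon+1/c_4)<1.
\end{align}
\end{asu}

Condition (\ref{kappa}) holds if $c_4\ge L+1$ and $\varepsilon$ is small. It also holds if $L\varepsilon<1$ and $c_4$ is large.

\subsection{2PM under intermittent control}
We first record three elementary lemmas. For later use, the first two are stated for a vector $p$ satisfying
\begin{align}\label{gen}
\begin{split}
&\dot p=F(t)-\chi(t)\big[c_3(t)\sgn(p)+c_4(t)p\big],\\
&\|F(t)\|_\infty\le L\max_{0\le j\le m}\|p(h_j(t))\|_\infty,
\end{split}
\end{align}
with nonnegative gains. Put $V=\|p\|_\infty$ and $W(t)=\sup_{s\le t}V(s)$. Almost everywhere, $\dot V=0$ where $V=0$, and
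\begin{align}\label{dV}
\dot V\le\|F\|_\infty-\chi(c_3+c_4V)\quad\text{where }V>0.
\end{align}

\begin{lem}[Phase I]\label{ph1}
Suppose that, for $t\ge t_1$, the gain $c_4(t)$ is at least a constant $\bar c$ for which Assumption \ref{as} holds. Then $V\le e^LW(t_1)$ and $V(t)\to0$.
\end{lem}
\begin{proof}
Gronwall's inequality gives $W(t_1+1)\le e^LW(t_1)$. Let $t\ge t_1+1$, and let $\bar V(t)$ be the supremum of $V$ on $[\min_jh_j(t-1),t]$. On $[t-1,t]$ we have $\dot V\le L\bar V(t)-\bar c\chi V$ and $\int_s^t\chi\ge(t-s-\varepsilon)^+$. Hence
\begin{align}\label{contr}
V(t)\le\Big[e^{-\bar c(1-\varepsilon)}+L\!\int_0^1\! e^{-\bar c(\sigma-\varepsilon)^+}d\sigma\Big]\bar V(t)\le\kappa\bar V(t).
\end{align}
So $W$ does not increase after $t_1+1$, and $\limsup V\le\kappa\limsup V$.
\end{proof}

For rests $I,I'$ and $\delta\ge0$, write $I\to_\delta I'$ if $I'$ is later than $I$ and meets $\Lambda_j(I+[0,\delta])$ for some $j\ge1$. A \emph{$\delta$-ray} is an infinite sequence $I_0\to_\delta I_1\to_\delta\cdots$. If the schedule and all $q_j,\tau_j$ are rational, the endpoints of all $I'$ and $\Lambda_j(I)$ have a common denominator. In that case $\to_\delta$ coincides with $\to_0$ for small $\delta$.

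Given a solution, call a rest \emph{live} if $p$ is not identically zero on it.

\begin{lem}[Phase II]\label{ph2}
Suppose that $V(t)\to0$ and that $c_3(t)\ge c>0$ for large $t$. Let $\delta>0$.

(a) $p$ vanishes at the left endpoint of every sufficiently late rest. If $t$ is large and $p(t)\ne0$, then $t\in I+[0,\delta]$ for a live rest $I$.

(b) If $p$ is not eventually zero, then there is a $\delta$-ray.
\end{lem}
\begin{proof}
We may assume that $\delta$ is shorter than every gap between rests. Eventually $\|F\|_\infty\le c/2$ and $V<c\delta/2$. By (\ref{dV}), $V$ is nonincreasing on every late gap and reaches zero there within time $\delta$. This proves (a).

Let $I'$ be a late live rest. If $p(h_j(t))=0$ for all $t\in I'$ and $j\ge1$, then $\dot V\le LV$ on $I'$, and (a) would give $V\equiv0$ on $I'$. So, by (a), $I'$ meets some $\Lambda_j(I+[0,\delta])$ with $I$ live. The rest $I$ is earlier than $I'$ because $\pi_j(t)\to\infty$. Thus all but finitely many live rests have a live predecessor, and each rest has finitely many successors. If $p$ is not eventually zero, there are infinitely many live rests by (a), and K\"onig's lemma gives a ray.
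\end{proof}

A \emph{chain} is a sequence of positive times $s_0,s_1,\ldots$ such that, for each $k$, there are $j\ge1$ and a rest $[\ell,\ell']$ with
\begin{align*}
\ell<\Lambda_j(s_k)\le s_{k+1}\le\ell'.
\end{align*}
An infinite chain tends to infinity.

\begin{lem}\label{pos}
Let $p$ solve (\ref{plant}) with a nonnegative history and any locally integrable input satisfying $p(t)u(t)\le0$. Then $p\ge0$. If a chain has $s_0\ge t_0$ and $p(s_0)>0$, then $p(s_k)>0$ for all $k$. In particular, an infinite chain rules out FnTSta.
\end{lem}
\begin{proof}
Where $p<0$ we have $u\ge0$. Hence $p^-=\max(-p,0)$ satisfies $\dot p^-(t)\le L\sup_{s\le t}p^-(s)$, so $p^-\equiv0$. On $[\max(\ell,t_0),s_{k+1}]$ the control is off, and
\begin{align*}
\frac{d}{dt}\big(e^{-c_1t}p(t)\big)\ge\frac{c_2}{m}e^{-c_1t}p(h_j(t))\ge0.
\end{align*}
If $p(s_k)>0$, the middle term is positive just to the left of $\Lambda_j(s_k)$. Therefore $p(s_{k+1})>0$. For the last claim, take $t_0=s_0$ and a positive history.
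\end{proof}

\subsection{FnTSta with two proportional delays}
A \emph{Fractran program} $\mathcal F$ is a nonempty finite list of positive fractions $w_i/v_i$ in lowest terms. One step multiplies a positive integer $k$ by the first fraction with $v_i\mid k$. The run halts if there is no such fraction. Call $\mathcal F$ \emph{total} if it halts on every positive integer.

\begin{lem}[{\cite[Theorem 2.2]{EGH}}]\label{egh}
The set of total Fractran programs is $\Pi_2^0$-complete.
\end{lem}

Recall that $\Pi_2^0$ consists of the properties of the form $\forall x\exists y\,Q$ with $Q$ decidable, and $\Sigma_2^0$ of those of the form $\exists x\forall y\,Q$. No $\Pi_2^0$-hard set lies in $\Sigma_2^0$. In particular, neither such a set nor its complement is recursively enumerable.

In this subsection and the next, $m=2$ and
\begin{align}\label{delays}
\pi_1(t)=t/3,\qquad \pi_2(t)=t/4.
\end{align}
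Thus $\Lambda_j(t)=\lambda_jt$ with $\lambda_1=3/2$ and $\lambda_2=4/3$.

\begin{thm}\label{main}
Fix $c_1,\ldots,c_4$ and a rational $\varepsilon\in(0,1)$ satisfying (\ref{kappa}). There is an algorithm that turns every Fractran program $\mathcal F$ into a rational schedule satisfying Assumption \ref{as}, with the following properties.

(i) If $\mathcal F$ is total, then (\ref{plant}), (\ref{ctrl}), (\ref{delays}) is FnTSta.

(ii) Otherwise there is an infinite chain. Then neither (\ref{ctrl}) nor any other controller with $pu\le0$ achieves FnTSta.

Hence FnTSta of this fixed system is a $\Pi_2^0$-hard property of the schedule, although the origin is globally asymptotically stable for every schedule satisfying Assumption \ref{as}.
\end{thm}

We prepare the proof with two arithmetic lemmas. The first shows that the integers congruent to $1$ modulo $703$ are well separated under multiplication by $\lambda_1$ and $\lambda_2$.

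\begin{lem}\label{sparse}
If $n\equiv n'\equiv1\pmod{703}$ and $n'=\lambda_1^x\lambda_2^yn$ with $x,y\in\mathbb Z$, then $(x,y)\in6\mathbb Z^2$.
\end{lem}
\begin{proof}
We have $703=19\cdot37$ and $\lambda_1^3\lambda_2^3=8$. Modulo $19$, $\lambda_1^3=27/8\equiv1$, so $8^y\equiv1$. Modulo $37$, $\lambda_2^3=64/27\equiv1$, so $8^x\equiv1$. The order of $8$ is $6$ modulo $19$ and $12$ modulo $37$.
\end{proof}

\begin{lem}\label{map}
From $\mathcal F$ one can compute a positive integer $M$, a set $H$ of positive integers and a partial map $g:H\to H$ with the following properties.

(a) Every $n\in H$ satisfies $n\equiv1\pmod{703}$.

(b) Where defined, $g(n)=\lambda_1^X\lambda_2^Yn$, with $X,Y$ positive multiples of $6$.

(c) The residue of $n$ modulo $M$ determines whether $n\in H$, whether $g(n)$ is defined, and the pair $(X,Y)$.

(d) $g$ has an infinite orbit if and only if $\mathcal F$ is not total. For each $k\ge1$ one can compute $n(k)\in H$ whose orbit has at least as many steps as the run of $\mathcal F$ on $k$.
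\end{lem}
\begin{proof}
Let $d=\prod_iv_i$. Multiplying all fractions by a prime larger than $4d$ does not change the length of any run. So we may assume $w_i>4v_i$.

\emph{A two-counter machine.} The states are $\mathsf A_s$ for $s\in\mathbb Z/d\mathbb Z$, and $\mathsf B_i$ for each fraction. The counters are integers $a,b\ge0$. The rules are
\begin{align*}
(\mathsf A_s,a,b)&\mapsto(\mathsf A_{s+1},a-1,b+2)&&\text{if }a\ge1,\\
(\mathsf A_s,0,b)&\mapsto(\mathsf B_i,w_i,b-2v_i)&&\text{if }b\ge2v_i,\\
(\mathsf B_i,a,b)&\mapsto(\mathsf B_i,a+w_i,b-2v_i)&&\text{if }b\ge2v_i,\\
(\mathsf B_i,a,0)&\mapsto(\mathsf A_1,a-1,2)&&\text{if }a\ge1.
\end{align*}
In the second rule, $i$ is the first index with $v_i\mid s$, if one exists. The machine halts when no rule applies.

From $(\mathsf B_i,k,0)$ with $k\ge1$, the machine reaches $(\mathsf A_k,0,2k)$. It then halts if $\mathcal F$ halts at $k$. Otherwise it reaches $(\mathsf B_{i'},k',0)$, where $k'$ is the successor of $k$ under $\mathcal F$. The first rule decreases $a$ and the third decreases $b$, so every infinite run, from any configuration, uses the fourth rule. Hence the machine has an infinite run if and only if $\mathcal F$ is not total.

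Each rule changes $(a,b)$ by $(\alpha,\beta)=(-1,2)$ or $(w_i,-2v_i)$. In both cases
\begin{align}\label{cone}
\alpha+\beta\ge1,\qquad\alpha+2\beta\ge1.
\end{align}

\emph{Encoding.} Number the states $z=0,\ldots,Z-1$. Put $\gamma=2^{36}$, choose a prime $P>\gamma^Z$, and let $K=36(P-1)$. By Fermat's theorem, $\gamma\equiv1\pmod{703}$ and $2^K\equiv3^K\equiv1\pmod{703P}$. Define
\begin{align*}
H=\{\gamma^z\bar n:\ 0\le z<Z,\ \bar n\ge1,\ \bar n\equiv1\!\!\pmod{703P}\}.
\end{align*}
This gives (a). The residue of $n=\gamma^z\bar n$ modulo $P$ determines $z$. Let $n$ represent the configuration
\begin{align*}
\big(z,\ \lfloor\nu_2(\bar n)/K\rfloor,\ \lfloor\nu_3(\bar n)/K\rfloor\big),
\end{align*}
where $\nu_2,\nu_3$ denote the exponents of $2$ and $3$. Every configuration $(z,a,b)$ is represented, for instance by $\gamma^z2^{Ka}3^{Kb}$.

If a rule applies, with new state $z'$ and change $(\alpha,\beta)$, set $g(n)=\gamma^{z'}2^{K\alpha}3^{K\beta}\bar n$. This number lies in $H$ and represents the next configuration. So (d) holds, with $n(k)$ representing $(\mathsf B_1,k,0)$.

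Since $2=\lambda_1\lambda_2$ and $3=\lambda_1^2\lambda_2$, we have
\begin{align*}
X&=36(z'-z)+K(\alpha+2\beta),\\
Y&=36(z'-z)+K(\alpha+\beta).
\end{align*}
Now (b) follows from (\ref{cone}) and $K>36Z$. The applicable rule depends only on $z$, $\min(a,1)$ and $\min(b,2d)$, so (c) holds with $M=703P\gamma^Z2^K3^{2dK}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We place one rest at each $n\in H$, and connect it to the rest at $g(n)$ by a sequence of much shorter rests. The distance of a short rest from a nearby grid point records where its sequence began. This prevents different sequences from interfering.

{\bf Step 1: Routes.} Suppose $g(n)=\lambda_1^X\lambda_2^Yn$. Consider the path of unit steps in $\mathbb Z^2$ with corners
\begin{align*}
(0,0),\ (2,0),\ (2,Y-2),\ (X,Y-2),\ (X,Y).
\end{align*}
Let $(x_k,y_k)$, $0\le k\le X+Y$, be its points, so that $x_k+y_k=k$. Put $\omega_k(n)=\lambda_1^{x_k}\lambda_2^{y_k}$.

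Apart from $(1,0)$ and $(X,Y-1)$, each interior point has $x_k=2$ or $y_k=Y-2$. Thus, for $0<k<X+Y$ and $e\in\{(0,0),(1,0),(0,1)\}$,
\begin{align}
(x_k,y_k)-e\in6\mathbb Z^2&\Rightarrow k=1,\ e=(1,0),\label{out}\\
(x_k,y_k)+e\in6\mathbb Z^2&\Rightarrow k=X+Y-1,\ e=(0,1).\label{in}
\end{align}

{\bf Step 2: The schedule.} Let $\Omega$ be the set of all numbers $\lambda\omega_k(n)$ with $\lambda\in\{1,\lambda_1,\lambda_2\}$. It is finite by Lemma \ref{map}(c). Choose a power $D$ of $6$ such that $D\omega$ and $D/\omega$ are integers for all $\omega\in\Omega$, and put $\eta=\varepsilon/(2D)$. Choose a rational $\zeta>1$ such that the intervals $[\omega,\zeta\omega]$, $\omega\in\Omega$, are pairwise disjoint. Choose a rational $\theta>0$ with $\zeta\theta\max\Omega<\eta$. The rests are
\begin{align*}
I(n)&=[n-\eta,n],&&n\in H,\\
J(n,k)&=\omega_k(n)\,[n-\zeta\theta,n-\theta],&&0<k<X+Y,
\end{align*}
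where $J(n,k)$ is present only if $g(n)$ is defined.

Call $n$ the \emph{anchor} of $I(n)$, and $\omega_k(n)n$ the anchor of $J(n,k)$. Anchors are positive multiples of $1/D$, and a rest with anchor $c$ lies in $[c-\eta,c]$. So the rests occupy at most $D\eta<\varepsilon$ of any unit interval. The family has period $MD$, because shifting an anchor $\omega n$ by $MD$ shifts $n$ by $MD/\omega$, a multiple of $M$. One period can be computed from $\mathcal F$.

{\bf Step 3: Overlaps.} Let $\lambda\in\{1,\lambda_1,\lambda_2\}$ have exponent vector $e$. Suppose that $\lambda I$ meets $I'$, where the rests $I,I'$ have anchors $c,c'$. Both $\lambda c$ and $c'$ are multiples of $1/D$. Moreover $\lambda I\subset(\lambda c-1/D,\lambda c]$ and $I'\subset(c'-1/D,c']$. Hence $\lambda c=c'$. There are four cases.

\emph{Case 1: $I=I(n)$, $I'=I(n')$.} Lemma \ref{sparse} gives $\lambda=1$, so $n'=n$.

\emph{Case 2: $I=I(n)$, $I'=J(n',k)$.} Here $\lambda n=\omega_k(n')n'$. Lemma \ref{sparse} and (\ref{out}) give $k=1$ and $\lambda=\lambda_1$, so $n'=n$.

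\emph{Case 3: $I=J(n,k)$, $I'=I(n')$.} Here $\lambda\omega_k(n)n=n'$. Lemma \ref{sparse} and (\ref{in}) give $k=X+Y-1$ and $\lambda=\lambda_2$, so $n'=g(n)$.

\emph{Case 4: $I=J(n,k)$, $I'=J(n',k')$.} The distances of the points of $\lambda I$ and $I'$ from $c'$ fill the intervals $\theta\lambda\omega_k(n)[1,\zeta]$ and $\theta\omega_{k'}(n')[1,\zeta]$. These intervals meet, so $\lambda\omega_k(n)=\omega_{k'}(n')$ by the choice of $\zeta$. Then $\lambda c=c'$ gives $n'=n$. Since $\lambda_1,\lambda_2$ are multiplicatively independent, $(x_{k'},y_{k'})=(x_k,y_k)+e$. Thus $k'=k$ if $\lambda=1$, and $k'=k+1$ otherwise.

Taking $\lambda=1$ shows that the rests are disjoint, so they form a schedule. Taking $\lambda=\lambda_1,\lambda_2$ shows that every relation $I\to_0I'$ occurs in one of the sequences
\begin{align}\label{wire}
I(n),\ J(n,1),\ \ldots,\ J(n,X+Y-1),\ I(g(n))
\end{align}
as a pair of consecutive terms.

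{\bf Step 4: Conclusion.} Lemma \ref{ph1} gives global asymptotic stability. If $\mathcal F$ is total, then $g$ has no infinite orbit, so by (\ref{wire}) there is no $0$-ray. By rationality there is no $\delta$-ray for small $\delta$. Lemma \ref{ph2} now proves (i).

Whenever $g(n)$ is defined, the times
\begin{align}\label{chain}
\begin{split}
s_k&=\omega_k(n)(n-\theta),\quad 0\le k<X+Y,\\
s_{X+Y}&=g(n)-\theta
\end{split}
\end{align}
form a chain from $n-\theta$ to $g(n)-\theta$. Indeed, for $0<k<X+Y$, the time $s_k$ is $\lambda_1s_{k-1}$ or $\lambda_2s_{k-1}$, and it is the right endpoint of $J(n,k)$. At the last step,
\begin{align*}
g(n)-\eta<\lambda_2s_{X+Y-1}=g(n)-\omega_{X+Y}(n)\theta<g(n)-\theta.
\end{align*}
If $\mathcal F$ is not total, we join these chains along an infinite orbit of $g$ and apply Lemma \ref{pos}. This proves (ii). Hardness follows from Lemma \ref{egh}.
\end{proof}

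\begin{rem}
Consider any sufficient condition for FnTSta that comes with finite, mechanically checkable certificates. The schedules it accepts form a recursively enumerable set, so it misses some schedule that gives FnTSta. The same holds for certificates of failure. Also, from any $\Pi_2^0$ statement, such as the Collatz conjecture, one can compute a schedule that gives FnTSta exactly when the statement is true.
\end{rem}

We turn to Problem 2. With proportional delays and $t_0=0$, a solution is determined by $R=p(0)$. Let $T(R)$ be its settling time.

\begin{thm}\label{time}
In the setting of Theorem \ref{main}, let $\Phi:\mathbb N\to\mathbb N$ be any computable function. There is a rational schedule satisfying Assumption \ref{as} for which the system is FnTSta and $T(R)>\Phi(R)$ for infinitely many positive integers $R$.
\end{thm}
\begin{proof}
Fix an integer $\Gamma\ge|c_1|+c_3+c_4$, and use the schedule of a program $\mathcal F$. If $R>0$, then $p\ge0$ and $\dot p\ge-\Gamma(p+1)$. Hence $p(t)+1\ge(R+1)e^{-\Gamma t}$.

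Put $R(k)=3^{\Gamma n(k)}$, which is computable from $\mathcal F$ and $k$. The solution with $R=R(k)$ is positive at time $n(k)-\theta$. By (\ref{chain}) and Lemma \ref{pos}, it is positive at $g^i(n(k))-\theta\ge i$ whenever this iterate is defined. By Lemma \ref{map}(d), the run of $\mathcal F$ on $k$ therefore has at most $T(R(k))$ steps.

Suppose the theorem fails for $\Phi$. Then every total $\mathcal F$ has an integer $C$ with $T(R)\le C+\Phi(R)$ for all positive integers $R$. So a program $\mathcal F$ is total if and only if
\begin{align*}
\exists C\ \forall k:\ \mathcal F\text{ halts on }k\text{ within }C+\Phi(R(k))\text{ steps}.
\end{align*}
This is a $\Sigma_2^0$ condition, contradicting Lemma \ref{egh}.
\end{proof}

\begin{rem}
Iterating (\ref{contr}) gives $|p(t)|\le C|R|t^{-\varrho}$ for $t\ge1$, with $C,\varrho>0$ independent of the schedule. If $\chi\equiv1$, then (\ref{dV}) bounds $T(R)$ by a power of $R$ for large $R$. So the loss in Theorem \ref{time} occurs entirely in Phase II. The proof also shows that Theorem \ref{main} remains true for the controller (\ref{ctrl}) if only $t_0=0$ is allowed.
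\end{rem}

\subsection{Adaptive FnTSta with two proportional delays}
Let $S(t)=\sup_{2t/3\le s\le t}|p(s)|$. For the delays (\ref{delays}), the adaptive rules of \cite[Theorem 2]{Liu} read
\begin{align}
\dot c_3(t)&=\begin{cases}d_1,&0<S(t)\le1,\\0,&\text{otherwise},\end{cases}\label{r3}\\
\dot c_4(t)&=\begin{cases}d_2t^\varrho p(t)^2,&S(t)>1,\\d_3|p(t)|,&\text{otherwise}.\end{cases}\label{r4}
\end{align}
Here $d_1,d_2,d_3,\varrho>0$ and $c_3(t_0)=c_4(t_0)=0$. The gains adapt at all times, while the input is applied only outside the rests.

\begin{thm}\label{adapt}
Let $\varepsilon\in(0,1)$ be rational with $L\varepsilon<1$, and use the schedule built from $\mathcal F$ in Theorem \ref{main}. Every solution of (\ref{plant}), (\ref{ctrl}), (\ref{delays}), (\ref{r3}), (\ref{r4}) on $[t_0,\infty)$ satisfies $p(t)\to0$. Moreover:

(i) If $\mathcal F$ is total, then every such solution vanishes in finite time, and its gains are eventually constant.

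(ii) Otherwise there is a $t_0$ such that every such solution with a positive history is not eventually zero and has $c_3(t)\to\infty$.
\end{thm}
\begin{proof}
{\bf Phase I:} If $c_4(t)\to\infty$, then Lemma \ref{ph1} gives $p\to0$. Suppose instead that $c_4$ is bounded. For $t\ge1$ we have $\dot c_4\ge\min(d_2,d_3)p^2$, so $\int^\infty p^2<\infty$.

Let $t$ be large with $V(t)>0$. Since $\dot V\le LW$, we have $V\ge V(t)/2$ on the interval of length $V(t)/(2LW(t))$ that ends at $t$. Hence
\begin{align*}
\frac{V(t)^3}{8LW(t)}\le\int_{t-1/(2L)}^tp(s)^2ds\longrightarrow0.
\end{align*}
If $W$ were unbounded, this would fail at times where $V=W$. So $W$ is bounded, and $V\to0$.

{\bf Phase II:} If $S(t_1)=0$ for some $t_1\ge t_0$, then Gronwall's inequality gives $p\equiv0$ afterwards, and the gains stop changing. So a solution that is not eventually zero has $0<S(t)\le1$ for all large $t$, and thus $c_3(t)\to\infty$. By Lemma \ref{ph2}, such a solution yields a $\delta$-ray for every $\delta>0$, which is impossible when $\mathcal F$ is total. If $\mathcal F$ is not total, let $t_0$ be the first time of an infinite chain and apply Lemma \ref{pos}.
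\end{proof}

\subsection{FnTSta with one rest per period}
The schedules above have many rests in each period. The usual form of periodically intermittent control is
\begin{align*}
\mathcal S_r=\{[k-r,k]:k=1,2,\ldots\},\qquad 0<r<1.
\end{align*}
For these schedules the program can be stored in the delays.

\begin{thm}\label{std}
Fix $c_1,\ldots,c_4$ and a rational $\varepsilon\in(0,1)$ satisfying (\ref{kappa}). From $\mathcal F$ one can compute finitely many affine delays with rational coefficients, and a rational $r\le\varepsilon$, such that (\ref{plant}), (\ref{ctrl}) under $\mathcal S_r$ is FnTSta if and only if $\mathcal F$ is total. If $\mathcal F$ is not total, there is an infinite chain.
\end{thm}

Finally we consider one proportional delay. Write $\{x\}$ for the fractional part of $x$.

\begin{thm}\label{one}
Let $m=1$, $\pi_1(t)=qt$ and $\lambda=1/(1-q)$. Use the schedule $\mathcal S_r$, and suppose that (\ref{kappa}) holds with $\varepsilon=r$.

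(i) If $\lambda$ is an integer, the system is not FnTSta.

(ii) The system is FnTSta for all but countably many $\lambda>1$ with $(1+\lambda^2)r<1/2$.

(iii) Let $q=1/3$ and $r<1/2$. The system is FnTSta if and only if there is no $\xi>0$ with
\begin{align}\label{Z}
\{-\xi(3/2)^i\}\le r\quad\text{for all }i\ge0.
\end{align}
\end{thm}

The two proofs are in the Appendixes. Part (ii) uses a classical argument of Pisot \cite{Pisot}.

\begin{rem}\label{mah}
Mahler \cite{Mahler} asked whether some $\xi>0$ has $\{\xi(3/2)^i\}<1/2$ for all $i$. This is still open; see \cite{FLP,LuZheng}. Condition (\ref{Z}) is the version with a negative multiplier and the interval $[0,r]$.

For $r<1/3$ it has no solution. Indeed, the image of $[k-r,k]$ under $t\mapsto3t/2$ then meets no rest if $k$ is odd. If $k$ is even, it meets only the rest at $3k/2$, which has one factor $2$ fewer. For $r>1/2$, the map $k\mapsto\lceil3k/2\rceil$ gives an infinite chain. We know of no $r\in(1/3,1/2)$ for which (\ref{Z}) has been settled.
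\end{rem}

\section{Finite time outer synchronization of networks with delays}\label{network}
Take the drive-response network of \cite[Section III]{Liu} with $N=m$ scalar linear nodes, and apply its two-term controller intermittently at every node. The synchronization errors satisfy
\begin{align}\label{err}
\dot e_i(t)={}&c_1e_i(t)+\theta_1\sum_{j=1}^Na_{ij}e_j(t)+\frac{c_2}{N}\sum_{j=1}^Ne_j(t-\pi_j(t))\nonumber\\
&-\chi(t)\big[c_3\,\sgn(e_i(t))+c_4e_i(t)\big].
\end{align}
Here $\theta_1\ge0$, and $A=(a_{ij})$ is any matrix with zero row sums. Finite time outer synchronization (FnTOSyn) means that, for all initial data, the errors vanish from some time on.

\begin{col}\label{net}
Use the delays and schedule built from $\mathcal F$ in Theorem \ref{main} or Theorem \ref{std}. Suppose that (\ref{kappa}) holds with $L=|c_1|+c_2+\theta_1\|A\|_\infty$. Then (\ref{err}) achieves FnTOSyn if and only if $\mathcal F$ is total. In particular, FnTOSyn of a fixed two-node network is a $\Pi_2^0$-hard property of the schedule.
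\end{col}
\begin{proof}
System (\ref{err}) has the form (\ref{gen}). If $\mathcal F$ is total, both constructions have no $\delta$-ray for small $\delta$, so Lemmas \ref{ph1} and \ref{ph2} give FnTOSyn. Otherwise (\ref{plant}), (\ref{ctrl}) has a solution $p$ that is not eventually zero. Since $A$ has zero row sums, $e_1=\cdots=e_N=p$ solves (\ref{err}).
\end{proof}

\section{Examples}\label{ex}
Both examples use the values $c_1=1$, $c_2=2$, $c_3=2.1$, $c_4=3.5$ of \cite[Example 1]{Liu}, and $\varepsilon=0.01$. Then $L=3$ and $\kappa<0.92$.

{\bf Example 1}: The system
\begin{align*}
\dot p(t)=p(t)+2p(t/2)-\chi(t)\big[2.1\,\sgn(p(t))+3.5p(t)\big]
\end{align*}
is FnTSta when $\chi\equiv1$ \cite{Liu}. By Theorem \ref{one}(i), it is not FnTSta under $\mathcal S_r$ for any $r\le0.01$, however small. Now move each rest to $[k-\frac12-r,k-\frac12]$. Its image under doubling is $[2k-1-2r,2k-1]$, which meets no rest. So FnTSta is restored, by Lemmas \ref{ph1} and \ref{ph2}. If instead we keep $\mathcal S_r$ and replace $p(t/2)$ by $p(2t/3)$, the system is FnTSta by Theorem \ref{one}(iii) and Remark \ref{mah}.

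{\bf Example 2}: The system
\begin{align*}
\dot p(t)={}&p(t)+p(2t/3)+p(3t/4)\\
&-\chi(t)\big[2.1\,\sgn(p(t))+3.5p(t)\big]
\end{align*}
is globally asymptotically stable for every schedule that keeps the control on for at least $99\%$ of each unit interval. By Theorem \ref{main}, no algorithm decides which of these rational schedules make it FnTSta. By Theorem \ref{time}, no computable function bounds the settling times for all of those that do.

\section{Conclusion}\label{con}
With short rests and a large linear gain, Phase I of 2PM extends to intermittent control and unbounded affine delays. Phase II does not extend in any form that is both exact and effective. Already for one scalar plant with two proportional delays, FnTSta is undecidable and the settling time has no computable bound.

The constructions use exact rational relations between the delays and the schedule. The obstruction covers controllers with $pu\le0$, and it says nothing about controllers that deliberately drive the state away from zero. We have not determined whether the problem is decidable for one proportional delay. By Theorem \ref{one}, a decision procedure would have to settle (\ref{Z}) for every rational $r<1/2$.

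\section*{Appendix A: Proof of Theorem \ref{std}}
\begin{proof}
Let $d=\prod_iv_i$. For $s\in\{1,\ldots,d\}$, let $f(s)$ be the first fraction of $\mathcal F$ whose denominator divides $s$, if there is one. A \emph{label} is a triple $e=(s,s',\iota)$ with $s,s'\in\{1,\ldots,d\}$, $f(s)$ defined and $\iota\in\{0,1\}$. There are at least two labels, since $f(d)$ is defined.

Choose distinct primes $P_e\equiv1\pmod d$, larger than $d$ and all $w_i$. Put
\begin{align*}
a_e=\frac{f(s)}{P_e}\prod_{e'\ne e}P_{e'}^{\beta},\qquad \Lambda_e(t)=a_et+\frac{a_es-s'}{d},
\end{align*}
where the integer $\beta\ge2$ is so large that every $a_e>d$. Each $\Lambda_e$ has slope above $1$ and a positive constant term, so it corresponds to an admissible affine delay. Note that
\begin{align}\label{conj}
k'=\Lambda_e(k)\iff dk'+s'=a_e(dk+s).
\end{align}

Let $D$ be a common denominator of the coefficients of all $\Lambda_e$. Choose a rational $r\le\varepsilon$ with $0<r\max_ea_e<1/D$. Then $\Lambda_e([k-r,k])$ meets $[k'-r,k']$ if and only if $\Lambda_e(k)=k'$. So the $0$-rays correspond to infinite sequences of positive integers with
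\begin{align}\label{seq}
k_{i+1}=\Lambda_{e_i}(k_i),
\end{align}
and every such sequence is a chain. By Lemmas \ref{ph1}--\ref{pos}, it suffices to show that such a sequence exists if and only if $\mathcal F$ is not total.

\emph{From a run to a sequence.} Let $n_0,n_1,\ldots$ be an infinite run. Let $s_i\in\{1,\ldots,d\}$ be the residue of $n_i$, and put $e_i=(s_i,s_{i+1},i\bmod2)$. Define $x_0=n_0\prod_eP_e$ and $x_{i+1}=a_{e_i}x_i$. Since $e_{i+1}\ne e_i$, induction shows that $x_i/n_i$ is an integer, is a product of the primes $P_e$, and is divisible by $P_{e_i}$. Hence $x_i>d$ and $x_i\equiv s_i\pmod d$. By (\ref{conj}), the positive integers $k_i=(x_i-s_i)/d$ satisfy (\ref{seq}).

\emph{From a sequence to a run.} Let (\ref{seq}) hold with $e_i=(s_i,s_i',\iota_i)$. Put $x_i=dk_i+s_i$ and $y_{i+1}=dk_{i+1}+s_i'$. These are positive integers with $y_{i+1}=a_{e_i}x_i$ and $|x_i-y_i|<d$. Consequently
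\begin{align}\label{div}
P_{e_i}\mid x_i,\qquad P_e^2\mid y_{i+1}\ \text{ for }e\ne e_i.
\end{align}

The labels are not all equal to one label $e$. Otherwise $k_i-k^*=a_e^i(k_0-k^*)$, where $k^*<0$ is the rational fixed point of $\Lambda_e$. The right side would have unbounded powers of $P_e$ in its denominator, and the left side would not. So there is an $i_0\ge1$ with $e_{i_0}\ne e_{i_0-1}$.

We claim that $x_i=y_i$ for $i\ge i_0$. Let $l\le i$ be the last index with $e_l\ne e_{l-1}$, and put $e=e_l$. By (\ref{div}), the prime $P_e>d$ divides both $x_l$ and $y_l$. So $x_l=y_l$, and this number is divisible by $P_e^2$. If $l=i$, the claim holds. If $l<i$, then $P_e$ divides both $y_{l+1}=a_ex_l$ and $x_{l+1}$, so these are equal too. This means that the label $e$ has $s=s'$, and hence $x_i=y_i$.

Thus $x_{i+1}=a_{e_i}x_i$ for $i\ge i_0$. Let $n_i$ be $x_i$ with all factors $P_e$ removed. Then $n_i\equiv s_i\pmod d$ and $n_{i+1}=f(s_i)n_i$. This is an infinite run of $\mathcal F$.
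\end{proof}

\section*{Appendix B: Proof of Theorem \ref{one}}
\begin{proof}
Lemma \ref{ph1} gives asymptotic stability. So FnTSta fails exactly when some solution is not eventually zero.

(i) The sequence $1,\lambda,\lambda^2,\ldots$ is an infinite chain.

(ii) Suppose that FnTSta fails, and choose $\delta>0$ with $(1+\lambda^2)r+\lambda^2\delta<1/2$. Lemma \ref{ph2} gives a $\delta$-ray of rests $[k_i-r,k_i]$. The numbers $\rho_i=k_{i+1}-\lambda k_i$ lie in $[-\lambda r,r+\lambda\delta]$. Hence $k_{i+1}/k_i\to\lambda$, and
\begin{align*}
\Big|k_{i+2}-\frac{k_{i+1}^2}{k_i}\Big|&=\Big|\rho_{i+1}-\frac{k_{i+1}}{k_i}\rho_i\Big|\\
&\le(1+\lambda^2)r+\lambda^2\delta+o(1).
\end{align*}
For large $i$, therefore, $k_{i+2}$ is the integer nearest to $k_{i+1}^2/k_i$. A single pair of integers then determines the tail of the sequence, and with it $\lambda$. There are only countably many pairs.

(iii) Here $\lambda=3/2$, and (\ref{Z}) says that every $\xi\lambda^i$ lies in a rest. Suppose such a $\xi$ exists. Only finitely many of the points $\xi\lambda^i$ are left endpoints of rests. Otherwise $\xi(\lambda^i-\lambda^{i_0})$ would be an integer for a fixed $i_0$ and infinitely many $i$. Then $\xi$ would be rational, and these numbers would have unbounded powers of $2$ in their denominators. So a tail of $(\xi\lambda^i)$ is an infinite chain, and FnTSta fails.

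Conversely, let $p$ be a solution that is not eventually zero. Choose $\delta>0$ with $r+\lambda\delta<1/2$. For each live rest $[k-r,k]$, put
\begin{align*}
\sigma_k=\inf\{t\in[k-r,k]:p(t)\ne0\}.
\end{align*}
Let $k$ be large. Then $\sigma_k<k$, and $p(\sigma_k)=0$ by continuity and Lemma \ref{ph2}(a). There are times $t>\sigma_k$, arbitrarily close to $\sigma_k$, with $p(t/\lambda)\ne0$. Otherwise Gronwall's inequality would keep $p$ at zero beyond $\sigma_k$.

By Lemma \ref{ph2}(a), it follows that $\sigma_k/\lambda\in[\sigma_l,l+\delta]$ for some live rest $[l-r,l]$. Then $\lambda l\ge k-r-\lambda\delta>k-1/2$. Since $\lambda l$ is a multiple of $1/2$, we get $\lambda l\ge k$. Therefore
\begin{align*}
\lambda^{-1}[\sigma_k,k]\subset[\sigma_l,l].
\end{align*}

Let $E$ be the union of the intervals $[\sigma_k,k]$. It is unbounded, and there is a $t_1>0$ such that $t\in E$ and $t\ge t_1$ imply $t/\lambda\in E$. So for every $n$ there is a $\xi_n\in[t_1/\lambda,t_1]$ such that $\xi_n,\lambda\xi_n,\ldots,\lambda^n\xi_n$ all lie in rests. The union of the rests is closed, so any limit point of $(\xi_n)$ satisfies (\ref{Z}).
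\end{proof}

\end{document}
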